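\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\title{Localizing Abrupt Changes in Pairwise Comparison Data:\\ A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bradley-Terry-Luce (BTL) model with piecewise constant parameters describes a ranking that changes abruptly at unknown times. Li, Wang and Rinaldo (2022) showed that $\ell_0$-penalized maximum likelihood finds the number of changes and localizes them at an explicit rate, on any connected comparison graph. We give a short, elementary proof of their theorem. It rests on the fact that the maximized likelihood of an interval does not depend on the order of the observations, whereas the true distribution does when the interval straddles a change. The Cauchy--Schwarz inequality turns this into one bound valid for all intervals, and the theorem follows from one comparison with the true partition. No parameter estimation bound, covering argument or random graph concentration is needed. The same bound gives their guarantee for local refinement, and it improves both rates.
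\end{abstract}

\section{Introduction}
\label{sec:intro}

Rankings are often inferred from the outcomes of pairwise comparisons. In the BTL model \citep{bradley1952,luce1959}, each item $i\in[n]:=\{1,\ldots,n\}$ has a score $\theta_i$, and
\[
\mathbb{P}(i\text{ beats }j)=\frac{e^{\theta_i}}{e^{\theta_i}+e^{\theta_j}}.
\]
\citet{li2022} consider comparisons that arrive one at a time, with scores that jump at unknown change points. Their main result, Theorem 3.2, states that a penalized likelihood estimator, computed by dynamic programming, localizes the change points consistently. The number of items, the number of changes, the range of the scores and the comparison graph may all vary with the sample size. Their Theorem 3.3 gives a better rate after a local refinement step.

The original proof passes through more than a dozen lemmas. Its probabilistic part combines a matrix Chernoff bound for the sampled graph, the error bound of \citet{shah2016} for the maximum likelihood estimator, a covering of piecewise constant vectors, and martingale inequalities. Its deterministic part treats intervals with zero, one, two, and three or more change points separately, with subcases for short intervals. A further argument then fixes the number of estimated change points. This paper replaces all of these steps with a direct argument.

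\medskip
\noindent{\bf Contributions}
\smallskip

$\bullet$ {\bf A short proof.} We prove both theorems for the same estimators, with the same tuning parameter and under the same assumption. There is a single probabilistic statement, Lemma~\ref{lem:excess}. It applies to every interval, whatever its length and however many change points it contains. We obtain it by exchanging observations across a change point, which leaves the maximized likelihood unchanged. The fitted scores are never analyzed, and the only tail bound used is Markov's inequality. Appendix~\ref{sec:proof} contains the whole proof and relies on no result from the papers cited.

$\bullet$ {\bf Sharper guarantees.} The proof gives explicit constants. It bounds the sum of the localization errors of dynamic programming, and not only their maximum. It also improves the dependence of both rates on the comparison graph and on the range of the scores (Remark~\ref{rem:sharper}).

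\medskip
\noindent{\bf Related work}
\smallskip

The case analysis of \citet{li2022} follows a scheme used for means by \citet{wang2020} and for regression by \citet{rinaldo2021}. We know of no other proof of their theorem. \citet{han2024} add covariates to the model and prove consistency of a minimum description length estimator. Their theorem takes the spacing between changes to be proportional to the sample size and states no rate.

Comparing a fitted partition directly with the true one is classical for least squares \citep{yao1988,lavielle2000}. The closest result in form to our Proposition~\ref{prop:dp} is Theorem 3.1 of \citet{garreau2018}, which gives a finite-sample range of valid penalties for kernel least squares. That criterion is quadratic and its minimizers are orthogonal projections, a structure that the BTL likelihood lacks.

Our probabilistic tools come from information theory. Bounding the expected square root of a likelihood ratio is a standard method for penalized likelihood \citep{barron1991}. The sum of maximized likelihoods is due to \citet{shtarkov1987}, and we bound it by the usual count of sufficient statistics, as in the method of types \citep{csiszar1998}. \citet{yamanishi2018} and \citet{yamanishi2019} bound the error probabilities of change tests through Shtarkov's sum and a Bhattacharyya distance between the normalized maximum likelihood distribution and the true distribution. The step we add is a symmetrization that bounds such a distance explicitly, using only the laws of one observation before and after each change. The identity behind it, \eqref{eq:swap}, is the computation in the swap test of \citet{buhrman2001}.

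\section{Model and assumptions}
\label{sec:model}

The setting is that of \citet{li2022}. Let $\cG=([n],E)$ be a connected graph with $n\ge2$, whose edges are written $(i,j)$ with $i<j$. Let $d_{\max}$ be its largest degree and $\lambda_2>0$ the second smallest eigenvalue of its Laplacian $L_{\cG}$. Then
\begin{equation}
\label{eq:laplacian}
\sum_{(i,j)\in E}(v_i-v_j)^2\ge\lambda_2\|\mathbf{v}\|_2^2\quad\text{if }\mathbf{1}_n^\top\mathbf{v}=0,
\qquad\text{and}\qquad
\lambda_2\le\frac{\operatorname{tr}L_{\cG}}{n-1}\le2d_{\max}.
\end{equation}
For $B>0$, put
\[
\Theta_B=\{\bt\in\mathbb{R}^n:\mathbf{1}_n^\top\bt=0,\ \|\bt\|_\infty\le B\},
\qquad
p_{lb}=\frac{1}{1+e^{2B}}\le\frac12 .
\]

At time $t\in[T]$ a uniformly random edge $(i_t,j_t)$ is compared, and $y_t$ is the indicator that $i_t$ wins. The observations $Z_t=((i_t,j_t),y_t)$ are independent and take values in $\cZ=E\times\{0,1\}$. The mass function of $Z_t$ is $f_{\bt^*(t)}$, where $\bt^*(t)\in\Theta_B$ and
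\begin{equation}
\label{eq:model}
f_{\bt}((i,j),y)=\frac1{|E|}\cdot\frac{e^{y\theta_i+(1-y)\theta_j}}{e^{\theta_i}+e^{\theta_j}}.
\end{equation}
The loss at time $t$ is the logistic loss $\ell_t(\bt)=-\log\big(|E|f_{\bt}(Z_t)\big)$. All time intervals are sets of integers. The fitted loss and the true loss of an interval $\cI\subset[T]$ are
\[
\hat L(\cI)=\min_{\bt\in\Theta_B}\sum_{t\in\cI}\ell_t(\bt),
\qquad
L^*(\cI)=\sum_{t\in\cI}\ell_t(\bt^*(t)).
\]

There are $K\ge1$ change points $\eta_1,\ldots,\eta_K$, with $1=\eta_0<\eta_1<\cdots<\eta_K<\eta_{K+1}=T$. The parameter $\bt^*(t)$ is constant on each of $[1,\eta_1),[\eta_1,\eta_2),\ldots,[\eta_K,T]$. The minimal spacing and the minimal jump size are\footnote{In \citet{li2022} the second minimum is printed over $[K+1]$. No change occurs at $\eta_{K+1}$, so we omit that term.}
\[
\Delta=\min_{k\in[K+1]}(\eta_k-\eta_{k-1}),
\qquad
\kappa=\min_{k\in[K]}\|\bt^*(\eta_k)-\bt^*(\eta_{k-1})\|_2>0 .
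\]

\section{Main results}
\label{sec:main}

Given $\gamma>0$, the dynamic programming estimator of \citet{li2022} is
\begin{equation}
\label{eq:dp}
\hat\cP\in\operatorname*{arg\,min}_{\cP}\Big\{\sum_{\cI\in\cP}\hat L(\cI)+\gamma|\cP|\Big\},
\end{equation}
where $\cP$ ranges over the partitions $\{[1,c_1),[c_1,c_2),\ldots,[c_J,T]\}$ with $J\ge0$ and $1<c_1<\cdots<c_J<T$. The cut points of $\hat\cP$ are the estimates $\tilde\eta_1<\cdots<\tilde\eta_{\tilde K}$. Ties may be broken arbitrarily, here and below. The next three statements carry the same numbers as in \citet{li2022}.

\begin{assumption}[Signal-to-noise ratio]
\label{ass:snr}
The data follow the model of Section~\ref{sec:model}, and for some sequence $\cB_T\to\infty$,
\[
\Delta\kappa^2\ge\cB_T\,p_{lb}^{-4}K\frac{|E|nd_{\max}}{\lambda_2^2}\log(Tn).
\]
\end{assumption}

\begin{theorem}
\label{thm:dp}
Let $\gamma=C_\gamma p_{lb}^{-2}(K+1)\frac{nd_{\max}}{\lambda_2}\log(Tn)$ for a constant $C_\gamma\ge4$. Suppose that Assumption~\ref{ass:snr} holds and that $T$ is large enough for $\cB_T\ge96C_\gamma$. Then
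\[
\mathbb{P}\Big\{\tilde K=K,\quad\max_{k\in[K]}|\tilde\eta_k-\eta_k|\le40\,p_{lb}^{-4}K\frac{|E|nd_{\max}}{\kappa^2\lambda_2^2}\log(Tn)\Big\}\ge1-(Tn)^{-2}.
\]
\end{theorem}

\begin{remark}[On the constants]
The original statement has unspecified constants and probability $1-2(Tn)^{-2}$. Its proof takes $C_\gamma$ large, and then $\cB_T$ large compared with $C_\gamma$. We have only made these two thresholds explicit. Some threshold on $\cB_T$ is unavoidable, since divergence of a sequence places no restriction on the model at any one value of $T$.
\end{remark}

The local refinement step of \citet{li2022} is as follows. Put $\tilde\eta_0=1$ and $\tilde\eta_{\tilde K+1}=T$. For $k\in[\tilde K]$, let $s_k$ and $e_k$ be $(2\tilde\eta_{k-1}+\tilde\eta_k)/3$ and $(\tilde\eta_k+2\tilde\eta_{k+1})/3$, each rounded up or down to an integer. The $\hat K=\tilde K$ refined estimates are
\begin{equation}
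\label{eq:refine}
\hat\eta_k\in\operatorname*{arg\,min}_{s_k<\eta<e_k}\Big\{\hat L\big((s_k,\eta]\big)+\hat L\big((\eta,e_k]\big)\Big\}.
\end{equation}

\begin{theorem}
\label{thm:refine}
Under the conditions of Theorem~\ref{thm:dp},
\[
\mathbb{P}\Big\{\hat K=K,\quad\max_{k\in[K]}|\hat\eta_k-\eta_k|\le240\,p_{lb}^{-2}\frac{|E|nd_{\max}}{\kappa^2\lambda_2^2}\log(Tn)\Big\}\ge1-(Tn)^{-2}.
\]
\end{theorem}

Both proofs are expressed through two numbers,
\begin{equation}
\label{eq:Dmu}
D=5n\log(Tn),\qquad\mu=\frac{p_{lb}\lambda_2\kappa^2}{16|E|}.
\end{equation}
Roughly speaking, fitting one score vector to an interval gains at most $D$ over the true loss, and it loses at least $\mu$ for each pair of times matched across a change point.

\begin{remark}[On the sharpness of the rates]
\label{rem:sharper}
Propositions~\ref{prop:dp} and~\ref{prop:refine} give more than the theorems state. For every penalty with $(K+2)D<\gamma\le\mu\Delta/6$, with probability at least $1-(Tn)^{-2}$ we have $\tilde K=K$ and
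\[
\sum_{k\in[K]}|\tilde\eta_k-\eta_k|\le80(K+1)\frac{|E|n\log(Tn)}{p_{lb}\kappa^2\lambda_2},
\qquad
\max_{k\in[K]}|\hat\eta_k-\eta_k|\le240\,\frac{|E|n\log(Tn)}{p_{lb}\kappa^2\lambda_2}.
\]
The second bound improves on Theorem~\ref{thm:refine} by the factor $d_{\max}/(p_{lb}\lambda_2)$, which is of order at least $n^2$ when $\cG$ is a path. \citet{li2022} conjecture that the rate in Theorem~\ref{thm:refine} is minimax optimal up to a logarithmic factor. The conjecture therefore cannot hold for all connected graphs. For the complete graph with bounded $B$, the two rates have the same order.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

The localization guarantees of \citet{li2022} follow from two properties of the BTL model. Given the pairs compared, the likelihood depends on the outcomes only through the win counts. Also, distant score vectors give distant laws for a single observation. The symmetry of the maximized likelihood connects these two facts. We have proved no lower bounds, and we do not claim that the rates in Remark~\ref{rem:sharper} are optimal. As in the original theorem, the admissible penalties depend on $K$.

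\appendix

\section{Appendix: Proof}
\label{sec:proof}

Call a pair of times $\{s,t\}$ \emph{separated} if $\|\bt^*(s)-\bt^*(t)\|_2\ge\kappa$. Let $m(\cI)$ be the largest number of disjoint separated pairs in $\cI$. This number is not random. With $D$ and $\mu$ as in \eqref{eq:Dmu}, let $\cE$ be the event that
\begin{equation}
\label{eq:key}
\hat L(\cI)-L^*(\cI)\ge\mu\,m(\cI)-D\qquad\text{for every interval }\cI\subset[T].
\end{equation}
Section~\ref{sec:theorems} checks the constants in the theorems. Section~\ref{sec:props} shows that both estimators are accurate on $\cE$. Section~\ref{sec:lemmas} shows that $\cE$ has high probability, and uses nothing from the other two sections.

\subsection{Proof of main theorems}
\label{sec:theorems}

\begin{proof}[Proof of Theorems~\ref{thm:dp} and~\ref{thm:refine}]
Put $A=\frac{nd_{\max}}{\lambda_2}\log(Tn)$, so that $D\le10A$ by \eqref{eq:laplacian}. Using $p_{lb}\le1/2$, $K\ge1$ and Assumption~\ref{ass:snr}, we get
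\[
\gamma\ge16(K+1)A>(K+2)D,
\qquad
\mu\Delta\ge\frac{\cB_T}{16}\,p_{lb}^{-3}KA\ge\frac{\cB_T}{16C_\gamma}\,\gamma\ge6\gamma .
\]
Hence Propositions~\ref{prop:dp} and~\ref{prop:refine} apply on $\cE$, which has probability at least $1-(Tn)^{-2}$ by Lemma~\ref{lem:excess}. Their error bounds satisfy
\[
\frac{(K+1)D}{\mu}\le\frac{320K|E|A}{p_{lb}\kappa^2\lambda_2}\le\frac{40K|E|A}{p_{lb}^4\kappa^2\lambda_2},
\qquad
\frac{3D}{\mu}\le\frac{480|E|A}{p_{lb}\kappa^2\lambda_2}\le\frac{240|E|A}{p_{lb}^2\kappa^2\lambda_2},
\]
and these are the stated rates.
\end{proof}

\subsection{Main propositions}
\label{sec:props}

Throughout this section we assume that
\begin{equation}
\label{eq:range}
(K+2)D<\gamma\le\mu\Delta/6 ,
\end{equation}
and we put $h=\lfloor\Delta/2\rfloor$. We have $D\ge1$, and $\mu\le1/2$ by Lemma~\ref{lem:affinity}. So \eqref{eq:range} forces $\Delta\ge2$, whence $h\ge\Delta/3$ and $\mu h\ge2\gamma$.

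For an integer $0\le r\le h$, the \emph{window} $W_k(r)=[\eta_k-r,\eta_k+r)$ consists of the $r$ disjoint separated pairs $\{\eta_k-j,\,\eta_k+j-1\}$, $1\le j\le r$. Windows around different change points are disjoint.

\begin{proposition}[Dynamic programming]
\label{prop:dp}
Under \eqref{eq:range}, on the event $\cE$ we have $\tilde K=K$ and $\sum_{k\in[K]}|\tilde\eta_k-\eta_k|\le(K+1)D/\mu$.
\end{proposition}

\begin{proof}
Let $r_k=\min\{h,\min_j|\tilde\eta_j-\eta_k|\}$, with $r_k=h$ if $\tilde K=0$. Each window $W_k(r_k)$ lies within one interval of $\hat\cP$, so $\sum_{\cI\in\hat\cP}m(\cI)\ge\sum_kr_k$. Summing \eqref{eq:key} over $\hat\cP$, we see that the objective in \eqref{eq:dp} at $\hat\cP$ is at least
\[
L^*([T])+\mu\sum_kr_k+(\gamma-D)(\tilde K+1).
\]
At the true partition it is at most $L^*([T])+\gamma(K+1)$. Therefore
\begin{equation}
\label{eq:basic}
\mu\sum_kr_k+(\gamma-D)(\tilde K-K)\le(K+1)D<\gamma-D ,
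\end{equation}
and in particular $\tilde K\le K$.

Let $N$ be the number of $k$ with $r_k=h$. For each other $k$, the interval $(\eta_k-h,\eta_k+h)$ contains an estimate. These intervals are disjoint, so $\tilde K\ge K-N$. The left side of \eqref{eq:basic} is thus at least $N(\mu h-\gamma+D)\ge N\gamma$, which forces $N=0$. It follows that $\tilde K=K$ and that $(\eta_k-h,\eta_k+h)$ contains exactly one estimate, namely $\tilde\eta_k$. So $r_k=|\tilde\eta_k-\eta_k|$, and \eqref{eq:basic} is the claimed bound.
\end{proof}

\begin{proposition}[Local refinement]
\label{prop:refine}
Under \eqref{eq:range}, on the event $\cE$ we have $\hat K=K$ and $\max_{k\in[K]}|\hat\eta_k-\eta_k|\le3D/\mu$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:dp}, $\hat K=K$ and $|\tilde\eta_j-\eta_j|\le(\gamma-D)/\mu\le\Delta/6-2$ for $0\le j\le K+1$. Fix $k$, and put $a=s_k+1$ and $b=e_k+1$. These points are within $\Delta/6$ of $(2\eta_{k-1}+\eta_k)/3$ and $(\eta_k+2\eta_{k+1})/3$ respectively, so
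\[
W_k(h)\subset[a,b)\subset[\eta_{k-1},\eta_{k+1}).
\]
By \eqref{eq:refine}, the point $\hat c=\hat\eta_k+1$ minimizes $\hat L([a,c))+\hat L([c,b))$ over $a<c<b$. The value at $c=\eta_k$ is at most $L^*([a,b))$. With $r=\min\{h,|\hat c-\eta_k|\}$, one of $[a,\hat c)$ and $[\hat c,b)$ contains $W_k(r)$. By \eqref{eq:key}, the value at $\hat c$ is then at least $L^*([a,b))+\mu r-2D$. Hence $\mu r\le2D<\mu h$, so $r=|\hat c-\eta_k|$ and $|\hat\eta_k-\eta_k|\le2D/\mu+1\le3D/\mu$.
\end{proof}

\subsection{Technical lemmas}
\label{sec:lemmas}

For an interval $\cI\subset[T]$ and a sequence $\mathbf{z}=(z_t)_{t\in\cI}\in\cZ^{\cI}$, define the maximized likelihood $M(\mathbf{z})$, and for two score vectors define the affinity $\rho$, by
\[
M(\mathbf{z})=\max_{\bt\in\Theta_B}\prod_{t\in\cI}f_{\bt}(z_t),
\qquad
\rho(\bt,\bt')=\sum_{z\in\cZ}\sqrt{f_{\bt}(z)f_{\bt'}(z)} .
\]

\begin{lemma}[Excess loss]
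\label{lem:excess}
$\mathbb{P}(\cE)\ge1-(Tn)^{-2}$.
\end{lemma}

\begin{proof}
Fix $\cI$ and a family of $m=m(\cI)$ disjoint separated pairs in $\cI$. Write $g_t=\sqrt{f_{\bt^*(t)}}$, so that $\sum_zg_t(z)^2=1$. The data on $\cI$ equal $\mathbf{z}$ with probability $\prod_tg_t(z_t)^2$, and in that case $e^{L^*(\cI)-\hat L(\cI)}=M(\mathbf{z})/\prod_tg_t(z_t)^2$. Hence
\begin{equation}
\label{eq:moment}
\mathbb{E}\,e^{(L^*(\cI)-\hat L(\cI))/2}=\sum_{\mathbf{z}\in\cZ^{\cI}}\sqrt{M(\mathbf{z})}\,\prod_{t\in\cI}g_t(z_t).
\end{equation}
Let $\{s,t\}$ be one of the chosen pairs. Exchanging $z_s$ and $z_t$ does not change $M(\mathbf{z})$, and it affects no factor in \eqref{eq:moment} other than $g_s(z_s)g_t(z_t)$. The sum is therefore unchanged if we replace this factor by
\[
g_{st}(z_s,z_t)=\tfrac12\big[g_s(z_s)g_t(z_t)+g_s(z_t)g_t(z_s)\big].
\]
Expanding the square and using Lemma~\ref{lem:affinity},
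\begin{equation}
\label{eq:swap}
\sum_{z,z'\in\cZ}g_{st}(z,z')^2=\frac{1+\rho(\bt^*(s),\bt^*(t))^2}{2}\le1-\mu\le e^{-\mu}.
\end{equation}
The pairs are disjoint, so we can make this replacement for all of them, one after another. The product in \eqref{eq:moment} becomes
\[
G(\mathbf{z})=\prod_{\text{pairs }\{s,t\}}g_{st}(z_s,z_t)\prod_{t\text{ unpaired}}g_t(z_t).
\]
Its factors depend on disjoint sets of coordinates, so $\sum_{\mathbf{z}}G(\mathbf{z})^2\le e^{-\mu m}$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:count} and $T+1\le Tn$,
\[
\mathbb{E}\,e^{(L^*(\cI)-\hat L(\cI))/2}=\sum_{\mathbf{z}}\sqrt{M(\mathbf{z})}\,G(\mathbf{z})\le(Tn)^{n/2}e^{-\mu m/2}.
\]
By Markov's inequality, \eqref{eq:key} fails for $\cI$ with probability at most $(Tn)^{n/2}e^{-D/2}=(Tn)^{-2n}\le(Tn)^{-4}$. A union bound over at most $T^2$ intervals finishes the proof.
\end{proof}

\begin{lemma}[Counting]
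\label{lem:count}
For every interval $\cI\subset[T]$, we have $\sum_{\mathbf{z}\in\cZ^{\cI}}M(\mathbf{z})\le(T+1)^n$.
\end{lemma}

\begin{proof}
Sort the sequences $\mathbf{z}$ into classes according to their edges $((i_t,j_t))_{t\in\cI}$ and the number of wins of each item. There are at most $|E|^{|\cI|}(T+1)^n$ classes. By \eqref{eq:model}, all sequences in a class $\mathcal{C}$ have the same likelihood function, so
\[
\sum_{\mathbf{z}\in\mathcal{C}}M(\mathbf{z})=\max_{\bt\in\Theta_B}\sum_{\mathbf{z}\in\mathcal{C}}\prod_{t\in\cI}f_{\bt}(z_t)\le|E|^{-|\cI|}.
\]
The inequality holds because a given sequence of edges has probability $|E|^{-|\cI|}$ under every $\bt$. Now sum over the classes.
\end{proof}

\begin{lemma}[Affinity]
\label{lem:affinity}
If $\bt,\bt'\in\Theta_B$ and $\|\bt-\bt'\|_2\ge\kappa$, then $\rho(\bt,\bt')^2\le1-2\mu$. In particular, $\mu\le1/2$.
\end{lemma}

\begin{proof}
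For an edge $(i,j)$, put $u=\theta_i-\theta_j$ and $v=\theta_i'-\theta_j'$. By \eqref{eq:model}, $\rho(\bt,\bt')$ is the average over the edges of
\[
\rho_{ij}=\frac{1+e^{(u+v)/2}}{\sqrt{(1+e^u)(1+e^v)}} .
\]
Since $|u|,|v|\le2B$, $|\sinh x|\ge|x|$ and $\cosh^2B\le(1+e^{2B})/2=1/(2p_{lb})$, we have
\[
1-\rho_{ij}^2=\frac{(e^{u/2}-e^{v/2})^2}{(1+e^u)(1+e^v)}=\frac{\sinh^2((u-v)/4)}{\cosh(u/2)\cosh(v/2)}\ge\frac{p_{lb}}{8}(u-v)^2 .
\]
Jensen's inequality and \eqref{eq:laplacian}, applied to $\bt-\bt'$, now give
\[
\rho(\bt,\bt')^2\le\frac1{|E|}\sum_{(i,j)\in E}\rho_{ij}^2\le1-\frac{p_{lb}\lambda_2\kappa^2}{8|E|}=1-2\mu .
\]
Taking $\bt=\bt^*(\eta_0)$ and $\bt'=\bt^*(\eta_1)$ shows that $1-2\mu\ge0$.
\end{proof}

\end{document}
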